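# Tightness of the Circle Criterion for Robust Consensus under Time-Varying Relative-State Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical linear agents on a fixed undirected graph, where each component of each relative measurement passes through a time-varying sector-bounded gain. The S-procedure certifies a sector radius $r_c$ for all weighted graphs whose nonzero Laplacian eigenvalues lie in a given interval. We prove converses of this test, assuming only that the nominal protocol achieves consensus on that class of graphs. If only a lower bound on the algebraic connectivity is given, the true worst-case margin lies between $r_c$ and $\frac{\pi}{2}r_c$, and the constant $\pi/2$ is optimal. For complete graphs of unrestricted size, the factor is less than $3.57$. For an interval $[\mu,\nu]$, it is at most $11\sqrt{1+\log_2(\nu/\mu)}$. These factors do not depend on the order of the agents or the number of measured components. Beyond them, some finite network in the class diverges exponentially under smooth periodic gains.

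## I. Introduction

Consensus protocols for multi-agent systems (MASs) are driven by relative measurements, which real links distort. Nguyen, Narikiyo and Kawanishi [1] describe the distortion of each component on each edge by a sector. They pass to edge coordinates and apply the S-procedure with the same diagonal multiplier on every edge. The outcome is a diagonally scaled circle criterion. It has the size of one agent, and the graph enters it only through the Laplacian eigenvalues. When this test fails, however, the designer cannot tell whether the protocol is fragile or the test is poor.

Other conditions for uncertain links appear in [2]–[4]. They concern a prescribed graph and are exact in special cases, such as single integrators with one uncertain edge [2].

The corresponding question for a single feedback loop has a long history. Diagonal scaling is exact against arbitrary time-varying operators with memory [5], [6], which form a much larger class than sector gains. Megretski [7] asked whether the circle criterion is sharp for a memoryless time-varying gain, up to a constant independent of the system order. The matrix statement proposed as a route to such a constant is false [7], [8]. For the complex structured singular value, the gap to the scaled bound is unbounded [9].

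Two positive results are closest to ours. The matrix cube theorem of Ben-Tal and Nemirovski [10] gives a factor $\pi/2$ between a tractable test and *quadratic* stability, but it does not bound the true margin. Kharitenko and Scherer [11] show that a discrete-time multiplier test becomes exact when the plant is replicated and the scalar nonlinearity is replaced by a multivariable one coupling the copies. A consensus network offers no such nonlinearity: its uncertainties remain scalar, and its agents interact only through a Laplacian.

This paper shows that the graph itself can supply the missing coupling. Let $r^*$ be the true margin against time-varying gains, taken in the worst case over all fixed weighted graphs with nonzero spectrum in an interval $\Lambda$. Assuming nominal consensus on this class, we prove three results.

1. If $\Lambda$ is unbounded above, then $r_c\le r^*\le\frac{\pi}{2}r_c$ (Theorem 1). When the modal transfer functions are uniformly bounded, the diverging network can be chosen simple and unweighted, as in [1] (Theorem 2).
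2. If $\Lambda=[\mu,\nu]$, then $r^*\le11\sqrt{1+\log_2(\nu/\mu)}\,r_c$. For complete graphs, $r^*\le3.57\,r_c$ (Theorem 3).
3. No factor below $\pi/2$ is possible, even for triple integrators (Theorem 4).

These statements concern classes of graphs and give no converse for a prescribed graph. Time variation of the gains is also essential (Section IV-B). The proofs borrow the Gaussian estimate behind [10], Krivine's proof of Grothendieck's inequality [12], and the use of high-dimensional geometric graphs as extremal instances [13].

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is an operator or $L_2$ norm, and $\|G\|_\infty$ is the $H_\infty$ norm. We write $\mathrm{sym}(X)=X+X^T$. On a finite set, $\mathbb E$ is the uniform average, also viewed as the projection onto constants.

## II. Problem Description

Take $N\ge2$ agents on an undirected graph with weights $w_{ij}=w_{ji}\ge0$:

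$$
\dot x_i=Ax_i+BK\sum_jw_{ij}\bigl(\Sigma_c+\Sigma_r\Delta_{ij}(t)\bigr)C(x_i-x_j).\tag{1}
$$

Here $x_i\in\mathbb R^n$ and $C\in\mathbb R^{p\times n}$. The diagonal matrices $\Sigma_c$ and $\Sigma_r$ contain the centers and half-widths of the sectors. The *gains* $\Delta_{ij}=\Delta_{ji}$ are measurable real diagonal matrices with entries in $[-r,r]$.

Every trajectory produced by componentwise sector nonlinearities solves (1) for suitable gains. With $C=I$, $r=1$ and unit weights, (1) is the model of [1], with the nonlinearities allowed to depend on time. Parallel edges add no generality, since they can be merged by adding their weights and taking the weighted average of their gains.

Let $W$ be the incidence matrix with its columns scaled by $\sqrt{w_{ij}}$, so that the Laplacian is $L=WW^T$. Put $F=BK\Sigma_cC$, $H=BK\Sigma_r$ and $A_\lambda=A+\lambda F$. Then (1) reads

$$
\dot x=(I\otimes A+L\otimes F)x+(W\otimes H)v,\qquad v=\Delta(t)z,\qquad z=(W^T\otimes C)x.\tag{2}
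$$

Fix an interval $\Lambda\subset(0,\infty)$. We make two standing assumptions.

- **A1:** The graph is fixed and connected, and the nonzero eigenvalues of $L$ lie in $\Lambda$. Its size is arbitrary.
- **A2:** $A_\lambda$ is Hurwitz for every $\lambda\in\Lambda$.

A2 is equivalent to consensus on all graphs satisfying A1 when $r=0$. If $(A,B)$ is stabilizable, $C=I$ and $\Sigma_c$ is invertible, the standard design of [14] achieves A2 on $[\mu,\infty)$ for any given $\mu>0$.

**Definition 1.** The MAS *reaches consensus* if $x_i-x_j\to0$ for all $i,j$ and all initial states. The *robust consensus margin* $r^*$ is the supremum of the $r$ for which this holds on every graph satisfying A1 and for all gains bounded by $r$.

We say that a graph *diverges at radius $r$* if, for some smooth periodic gains bounded by $r$, system (2) has a Floquet multiplier of modulus greater than one on the disagreement subspace $\mathbf 1^\perp\otimes\mathbb C^n$. It suffices to find measurable periodic gains. Mollifying them preserves their bound and changes the monodromy matrix arbitrarily little.

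The test under study asks for a diagonal $\Psi\succ0$ and matrices $P_\lambda\succ0$ such that

$$
\mathrm{sym}(P_\lambda A_\lambda)+\lambda^2P_\lambda H\Psi^{-1}H^TP_\lambda+r^2C^T\Psi C\prec0\tag{3}
$$

for all $\lambda$ in a compact interval. After rescaling $\Psi$, this is the modal inequality in the proof of [1, Theorem 2], except that we let the Lyapunov matrix depend on $\lambda$. Define

$$
G_\lambda(s)=\lambda C(sI-A_\lambda)^{-1}H,\qquad
\frac1{r_c}=\sup_{\mathcal I}\ \inf_D\ \max_{\lambda\in\mathcal I}\|DG_\lambda D^{-1}\|_\infty,\tag{4}
$$

where $\mathcal I$ ranges over compact subintervals of $\Lambda$ and $D$ over positive diagonal matrices. By the bounded real lemma, $r_c$ is the supremum of the $r$ for which (3) is feasible on every such $\mathcal I$.

- **Converse problem:** Bound $r^*$ by a multiple of $r_c$, with a factor independent of the agents and the protocol.

## III. Converse Analysis under Relative-State Uncertainties

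### A. Edge Dynamics and Failure of the Test

Set $G_0=0$. For a symmetric matrix $M=\sum_\lambda\lambda\Pi_\lambda$ with spectrum in $\{0\}\cup\Lambda$ and spectral projections $\Pi_\lambda$, put $G_M=\sum_\lambda\Pi_\lambda\otimes G_\lambda$. A singular value decomposition of $W$ shows that the transfer function from $v$ to $z$ in (2) is $G_M$ with $M=W^TW$. We first record the standard sufficient condition.

**Lemma 1.** If $I-\tau G_M\Delta$ is bounded below on $L_2[0,\infty)$, uniformly in $\tau\in[0,1]$, then (2) reaches consensus. In particular, $r_c\le r^*$.

*Proof.* By the method of continuity, $I-G_M\Delta$ is invertible. We have $z=G_M\Delta z+z^0$, where the nominal free response $z^0$ lies in $L_2$. This Volterra equation has only one locally square integrable solution, so $z,v\in L_2$. The disagreement is the state of a Hurwitz system driven by $v$, and hence tends to zero.

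If $r<r_c$, choose $\mathcal I$ containing the nonzero spectrum of $L$, and choose $D$ with $r\max_{\mathcal I}\|DG_\lambda D^{-1}\|_\infty<1$. Since $I\otimes D$ commutes with $\Delta$, the operator $G_M\Delta$ is a strict contraction in the norm weighted by $D$. ∎

When the test fails, finitely many modes witness the failure.

**Lemma 2.** Let $r>r_c$. There are $\alpha,T>0$ and at most $p$ *modes* $(\lambda_l,\omega_l,b_l)\in\Lambda\times\frac{2\pi}{T}\mathbb Z\times\mathbb C^p$ such that the vectors $a_l=G_{\lambda_l}(\alpha+\mathrm i\omega_l)b_l$ are not all zero and

$$
\sum_l|b_{l,k}|^2\le r^2\sum_l|a_{l,k}|^2,\qquad k=1,\dots,p.\tag{5}
$$

*Proof.* Choose $\mathcal I$ for which the infimum in (4) exceeds $1/r$. For nonempty $S\subset\{1,\dots,p\}$, let $\mathcal C_S\subset\mathbb R^S$ be the convex cone generated by the vectors

$$
\bigl(r^2|(G_\lambda(\mathrm i\omega)b)_k|^2-|b_k|^2\bigr)_{k\in S},
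$$

where $\lambda\in\mathcal I$, $\omega\in\mathbb R$ and $b$ is supported in $S$.

Suppose that no $\mathcal C_S$ contains a strictly positive vector. For each $S$, separation gives a nonzero $\psi\ge0$ with

$$
r^2\sum_{k\in S}\psi_k|(G_\lambda(\mathrm i\omega)b)_k|^2\le\sum_{k\in S}\psi_k|b_k|^2
$$

for all such $\lambda,\omega,b$. Let $S'$ be the support of $\psi$. The block of $G_\lambda$ with rows $S'$ and columns $S\setminus S'$ vanishes. The block with rows and columns $S'$ has norm at most $1/r$ after scaling by $\mathrm{diag}(\psi_k^{1/2})$.

Start from $S=\{1,\dots,p\}$ and repeat with $S\setminus S'$. This puts all $G_\lambda$, $\lambda\in\mathcal I$, into a common block lower triangular form. Multiplying the scaling of the $j$th block by $\varepsilon^j$ makes the off-diagonal blocks uniformly small as $\varepsilon\to0$. The infimum in (4) is then at most $1/r$, a contradiction.

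Thus some $\mathcal C_S$ contains a strictly positive vector. By Carathéodory's theorem, it is a sum of at most $p$ generators. Strict positivity survives when each $\mathrm i\omega_l$ is replaced by a nearby point with rational imaginary part and a common real part $\alpha>0$. Let $T$ be a common period. For $k\notin S$, the left side of (5) is zero. ∎

Let $\mathbf a_k(t),\mathbf b_k(t)\in\mathbb R^d$ list the real and imaginary parts of $a_{l,k}e^{\mathrm i\omega_lt}$ and $b_{l,k}e^{\mathrm i\omega_lt}$ over all modes, and put $\Omega=\mathrm{diag}(\lambda_l)\otimes I_2$. These vectors are $T$-periodic and have constant lengths, with $|\mathbf b_k|\le r|\mathbf a_k|$. We must turn this inequality between sums over modes into an inequality on each edge of a graph.

Both constructions below use the following facts [15, Ch. 4]. Let $g$ be a standard Gaussian process indexed by a real separable Hilbert space, and let $0\preceq R\preceq I$ on that space. The *Mehler operator* $\Gamma(R)$ is defined by

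$$
\langle f_1,\Gamma(R)f_2\rangle=\mathbb E\,f_1(g)f_2(g'),
$$

where $g'$ is a jointly Gaussian copy of $g$ with $\mathbb E\,g(x)g'(y)=\langle x,Ry\rangle$. It is self-adjoint, preserves nonnegativity and fixes constants. On the $k$th Wiener chaos, identified with the $k$th symmetric tensor power, it acts as $R^{\otimes k}$. Hence $\Gamma(R)^q=\Gamma(R^q)$, and $0\preceq\Gamma(R)\preceq\|R\|I$ on functions of mean zero.

Identify the probability space with $[0,1]$, and let $Q_N$ average over $N$ equal subintervals. Then $Q_N\to I$ strongly. On the range of $Q_N$ or of $Q_{2N}$, the operator $Q_N\Gamma(R)Q_N$ is a symmetric, stochastic, positive semidefinite matrix.

### B. Graphs with a Lower Bound on the Algebraic Connectivity

The factor $\pi/2$ comes from the following form of the estimate used in [10].

**Lemma 3.** Let $\beta>\pi/2$. There are $f_1,\dots,f_m\in\mathbb R^d$ with $\sum_hf_hf_h^T=I$ such that, whenever $|b|\le r|a|$, some numbers $|\delta_h|\le\beta r$ satisfy $\sum_h\delta_hf_hf_h^Ta=b$.

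*Proof.* For a standard Gaussian vector $g$ and unit vectors $a,y$ with inner product $\rho$,

$$
\mathbb E\,|g^Ta||g^Ty|=\tfrac2\pi\bigl(\sqrt{1-\rho^2}+\rho\arcsin\rho\bigr)\ge\tfrac2\pi.
$$

Approximate $g$ in $L_2$ by a finitely valued vector, normalized to have second moment matrix $I$. Let the $f_h$ be its values multiplied by the square roots of their probabilities. For a close enough approximation,

$$
\sum_h|f_h^Ta||f_h^Ty|\ge|a||y|/\beta\qquad\text{for all }a,y.
$$

As a function of $y$, the left side is the support function of the compact convex set $\{\sum_h\delta_hf_hf_h^Ta:|\delta_h|\le1\}$. This set therefore contains the ball of radius $|a|/\beta$. ∎

The next lemma replaces arbitrary positive semidefinite matrices by Laplacians, while keeping both the spectral gap and the instability.

**Lemma 4.** Let $M_1,\dots,M_m\succeq0$ be $d\times d$ matrices with $\sum_hM_h\succeq\mu I$, where $\mu>0$. Let $F_h(t)$ be bounded, measurable and $T$-periodic. Suppose that

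$$
\dot X=\Bigl(I\otimes A+\sum_hM_h\otimes F_h(t)\Bigr)X\tag{6}
$$

has a Floquet multiplier of modulus greater than one. Then there are weighted Laplacians $L_1,\dots,L_m$ on a common finite node set, with $\lambda_2(\sum_hL_h)>\mu$, such that (6) with $L_h$ in place of $M_h$ has such a multiplier on $\mathbf 1^\perp\otimes\mathbb C^n$.

*Proof.* Add a small positive multiple of $I$ to every $M_h$. A multiplier $\zeta$ with $|\zeta|>1$ persists. Now $M_h\succ0$ and $\mu'=\lambda_{\min}(\sum_hM_h)>\mu$.

Choose $c$ with $M_h\preceq cI$ for all $h$, and put $R_h=I-M_h/c$ and $\Gamma_h=\Gamma(R_h)$. Each chaos is finite-dimensional and $\|R_h\|<1$, so $\Gamma_h$ is compact. Consequently $Q_N\Gamma_hQ_N\to\Gamma_h$ in norm. Define weighted Laplacians on $2N$ nodes by

$$
L_h=c(I-Q_N\Gamma_hQ_N)\big|_{\operatorname{ran}Q_{2N}}.
$$

For $k\ge1$ we have $R_h^{\otimes k}\preceq R_h\otimes I$. Thus $0\preceq\sum_h\Gamma_h\preceq(m-\mu'/c)I$ on the space $\mathcal H_0$ of mean-zero functions. Compression by $Q_N$ preserves this bound, so $\lambda_2(\sum_hL_h)\ge\mu'$.

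Let $\Phi$ and $\Phi_N$ be the monodromy operators of (6) on $\mathcal H_0\otimes\mathbb C^n$, with $M_h$ replaced by $c(I-\Gamma_h)$ and by $c(I-Q_N\Gamma_hQ_N)$, respectively. Grönwall's inequality gives $\|\Phi_N-\Phi\|\to0$. On the first chaos, $c(I-\Gamma_h)=M_h$, so $\zeta$ is an eigenvalue of $\Phi$.

Let $\Phi_\infty$ be the monodromy matrix of $A+c\sum_hF_h(t)$. By variation of constants, $\Phi-I\otimes\Phi_\infty$ is compact. Since $I\otimes\Phi_\infty$ has finite spectrum, the spectrum of $\Phi$ is countable. Choose a closed disc about $\zeta$, disjoint from the closed unit disc, whose boundary avoids this spectrum. The corresponding Riesz projection of $\Phi$ is nonzero, and those of $\Phi_N$ converge to it. So $\Phi_N$ has spectrum in this disc for large $N$.

Finally, $\Phi_N$ is the direct sum of the monodromy matrix of the $2N$-node system and copies of $\Phi_\infty$. That matrix already contains $\Phi_\infty$ as a summand, on $\operatorname{ran}(Q_{2N}-Q_N)\otimes\mathbb C^n$. It therefore has the same spectrum as $\Phi_N$. ∎

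**Theorem 1.** Assume A2, and let $\Lambda$ be unbounded above. For every $r'>\frac{\pi}{2}r_c$, some finite graph satisfying A1 diverges at radius $r'$. Hence

$$
r_c\le r^*\le\frac{\pi}{2}\,r_c.
$$

*Proof.* Choose $r>r_c$ and $\beta>\pi/2$ with $\beta r\le r'$, and take the modes of Lemma 2. Put $s_l=\alpha+\mathrm i\omega_l$. Let $X(t)\in\mathbb R^d\otimes\mathbb R^n$ list the real and imaginary parts of

$$
\sqrt{\lambda_l}\,(s_lI-A_{\lambda_l})^{-1}Hb_le^{s_lt}.
$$

Stacking the $\mathbf a_k$ and $\mathbf b_k$ into $\mathbf a,\mathbf b\in\mathbb R^d\otimes\mathbb R^p$, we have

$$
\dot X=(I\otimes A+\Omega\otimes F)X+e^{\alpha t}(\Omega^{1/2}\otimes H)\mathbf b,\qquad
(\Omega^{1/2}\otimes C)X=e^{\alpha t}\mathbf a.
$$

Apply Lemma 3 to each pair $\mathbf a_k(t),\mathbf b_k(t)$. It gives diagonal matrices $\Delta_h(t)$ bounded by $r'$ with

$$
\mathbf b=\sum_h(f_hf_h^T\otimes\Delta_h)\mathbf a.
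$$

By Filippov's selection lemma, they can be chosen measurable and $T$-periodic. Thus $X$ solves (6) with

$$
M_h=\Omega^{1/2}f_hf_h^T\Omega^{1/2},\qquad F_h=F+H\Delta_hC.
$$

Moreover, $\sum_hM_h=\Omega$ and $X(T)=e^{\alpha T}X(0)\ne0$.

Apply Lemma 4 with $\mu=\min_l\lambda_l$. The resulting system is (2) on the graph with Laplacian $\sum_hL_h$, where the edges of $L_h$ carry the gain $\Delta_h$. This graph satisfies A1 because $[\mu,\infty)\subset\Lambda$. The lower bound on $r^*$ is Lemma 1. ∎

**Theorem 2.** If in addition $\sup_{\lambda\in\Lambda}\|G_\lambda\|_\infty<\infty$, the graph in Theorem 1 can be chosen simple, with all weights equal to one.

*Proof.* Start from the graph just constructed, with parallel edges merged. Let $W$ be its incidence matrix and $\Delta$ its gains, and recall that $\lambda_2:=\lambda_2(WW^T)>\mu$. We suppress factors $\otimes I_p$.

Replace every node by a clique on $q$ nodes, where $q$ is large. Replace every edge $e$ by $m_e=\lceil qw_e\rceil$ *bridges* between the two cliques, oriented like $e$ and taken from $\lceil w_e\rceil$ disjoint perfect matchings. Each bridge inherits the gain of its edge, and clique edges have gain zero.

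Write the new incidence matrix as $E=[E_b,E_c]$, separating bridges from clique edges. The number of bridges at a node is bounded independently of $q$, and hence so is $\|E_b\|$. If $P$ averages over each clique, then $E_cE_c^T=q(I-P)$ and $E_c^TP=0$.

*Spectral gap.* For $x\perp\mathbf 1$ we have $|E_b^TPx|^2\ge\lambda_2|Px|^2$. Hence, for $0<\varepsilon<1$,

$$
|E^Tx|^2\ge(1-\varepsilon)\lambda_2|Px|^2+\bigl(q-\|E_b\|^2/\varepsilon\bigr)|x-Px|^2.
$$

Taking $\varepsilon$ small and then $q$ large gives algebraic connectivity at least $\mu$.

*Transfer function.* Let $V$ be the isometry that sends the coordinate vector of $e$ to $m_e^{-1/2}$ times the indicator of its bridges. Put $\tilde M=VW^TWV^T$. Then $E_b^TPE_b=VW_q^TW_qV^T$, where $W_q$ is the incidence matrix for the weights $m_e/q$. Define

$$
\iota=\begin{bmatrix}I\\0\end{bmatrix},\qquad
\iota'=\begin{bmatrix}I\\-q^{-1}E_c^TE_b\end{bmatrix}.
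$$

We have $\|\iota'-\iota\|\to0$ and $E\iota'=PE_b$. Therefore $E^TE\iota'=\iota E_b^TPE_b$, and $\|E^TE\iota'-\iota'\tilde M\|\to0$.

The eigenvalues $\lambda$ of $\tilde M$ lie in a finite set independent of $q$. The map $\lambda'\mapsto G_{\lambda'}$ is bounded and locally Lipschitz on $\{0\}\cup[\mu,\infty)$. So there are constants $c_\lambda$ with $\|G_{\lambda'}-G_\lambda\|_\infty\le c_\lambda|\lambda'-\lambda|$ on that whole set. For the spectral projections $\Pi_\lambda$ of $\tilde M$, diagonalizing $E^TE$ gives

$$
\|(G_{E^TE}-I\otimes G_\lambda)\iota'\Pi_\lambda\|_\infty\le c_\lambda\|(E^TE-\lambda I)\iota'\Pi_\lambda\|\to0.
$$

Summing over $\lambda$ and using $\|\iota'-\iota\|\to0$, we obtain

$$
\|\iota^TG_{E^TE}\,\iota-VG_{W^TW}V^T\|_\infty\to0.\tag{7}
$$

*Instability.* For $\operatorname{Re}s>0$, let $\mathcal G(s)$ act on $T$-periodic $L_2$ signals by multiplying the $k$th Fourier coefficient by $G_{W^TW}(s+2\pi\mathrm ik/T)$. This operator is compact and analytic in $s$, and it tends to zero as $\operatorname{Re}s\to\infty$.

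Substituting $v=e^{st}\tilde v$ with $\tilde v$ periodic, and using A2, shows that $e^{sT}$ is a disagreement multiplier exactly when $\mathcal F(s)=I-\Delta\mathcal G(s)$ is singular. Let $s_0$ be such a point. By the analytic Fredholm theorem, $\|\mathcal F^{-1}\|\le\gamma$ for some $\gamma\ge1$ on the boundary of a small disc about $s_0$ in the open right half-plane.

Define $\mathcal F_q$ in the same way from the bridge gains and $\iota^TG_{E^TE}\,\iota$. By (7), its distance from an operator unitarily equivalent to $\mathcal F\oplus I$ tends to zero, uniformly in $s$. So $\|\mathcal F_q^{-1}\|\le2\gamma$ on the boundary for large $q$. If $\mathcal F_q$ were invertible throughout the disc, the maximum principle would give the same bound at $s_0$. This is impossible for large $q$, because $\mathcal F(s_0)$ is singular. Hence the new graph diverges. ∎

**Remark 1.** The choice $\Lambda=(0,\infty)$ in Theorem 1 covers all connected graphs. The theorem also bears on design. Within any family of protocols satisfying A2, one that maximizes $r_c$ attains at least $2/\pi$ of the best true margin in that family.

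### C. Graphs with Two-Sided Spectral Bounds

The graphs above have large eigenvalues. When $\Lambda=[\mu,\nu]$, we proceed differently. We first construct bounded node inputs that produce large outputs, and then generate those inputs through the edge gains. Put

$$
\kappa_0=\frac{\pi}{2\ln(1+\sqrt2)}<1.783,\qquad\nu_j=2^{-j}\nu.
$$

Sort the modes of Lemma 2 into groups: group $j\ge0$ contains those with $\nu_j/2<\lambda_l\le\nu_j$. Let $\mathbf a_{jk}$, $\mathbf b_{jk}$ and $\Omega_j$ be the parts of $\mathbf a_k$, $\mathbf b_k$ and $\Omega$ belonging to group $j$.

**Lemma 5.** Fix a nonempty group $j$ and $\kappa>\kappa_0$. For all large $N$, there is a symmetric stochastic $N\times N$ matrix $\Gamma_j\succeq0$ such that

$$
L_j=\nu_j\bigl(I-\tfrac12\mathbb E-\tfrac12\Gamma_j\bigr)
$$

has its spectrum on $\mathbf 1^\perp$ in $[\mu,\nu_j]$. There are also continuous $T$-periodic node signals $\xi_j,\tilde x_j$, of mean zero over the nodes, with

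$$
\dot{\tilde x}_j+\alpha\tilde x_j=(I\otimes A+L_j\otimes F)\tilde x_j+\nu_j(I\otimes H)\xi_j.\tag{8}
$$

For all $t$ and $k$, the $k$th components of $\xi_j$ and $y_j=(I\otimes C)\tilde x_j$ satisfy

$$
\max_{\text{nodes}}|\xi_{jk}(t)|\le|\mathbf b_{jk}|,\qquad\mathbb E|y_{jk}(t)|\ge|\mathbf a_{jk}|/\kappa.\tag{9}
$$

*Proof.* Write $\Omega_j=\nu_j(I-R/2)$, where $0\preceq R\preceq I$. We run Krivine's construction [12] for all powers of $R$ at once. Let $c=\ln(1+\sqrt2)$, so that $\sinh c=1$. For unit vectors $a,b$, define

$$
\hat a=\bigoplus_{q\text{ odd}}\sqrt{\frac{c^q}{q!}}\,a^{\otimes q},\qquad
\check b=\bigoplus_{q\text{ odd}}(-1)^{(q-1)/2}\sqrt{\frac{c^q}{q!}}\,b^{\otimes q},\qquad
\hat R=\bigoplus_{q\text{ odd}}R^{\otimes q}.
$$

Both $\hat a$ and $\check b$ are unit vectors, and $\langle\hat a,\hat R^m\check b\rangle=\sin(c\,a^TR^mb)$ for every integer $m\ge0$.

Put $\Gamma=\Gamma(\hat R)$, $\varphi(a)=\operatorname{sgn}g(\hat a)$ and $\psi(b)=\operatorname{sgn}g(\check b)$. The signs of two standard Gaussians with correlation $\rho$ have correlation $\frac2\pi\arcsin\rho$. Since $c<\pi/2$, it follows that

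$$
\langle\varphi(a),\chi(\Gamma)\psi(b)\rangle=\kappa_0^{-1}a^T\chi(R)b\tag{10}
$$

for every monomial $\chi$. By approximation, (10) holds for every continuous $\chi$ on $[0,\|R\|]$, with $\Gamma$ restricted to mean-zero functions. Extend $\psi$ by positive homogeneity. It is continuous into $L_2$, it has mean zero, $|\psi(b)|=|b|$ almost surely, and (10) remains valid.

Set $\Gamma_j=Q_N\Gamma Q_N$ and $\xi_{jk}(t)=Q_N\psi(\mathbf b_{jk}(t))$. The first bound in (9) is immediate. The spectral claim holds because $\nu_j(1-\|R\|/2)\ge\mu$.

Let $\tilde x_j$ be the mean-zero periodic solution of (8). Its output is

$$
y_{jk}(t)=\sum_{k'}\int_0^\infty\chi_{\tau,kk'}(\Gamma_j)\,\xi_{jk'}(t-\tau)\,d\tau,\qquad
\chi_\tau(\rho)=\nu_je^{-\alpha\tau}Ce^{\tau A_{\nu_j(1-\rho/2)}}H.
$$

By A2, $\chi_\tau$ decays exponentially in $\tau$, uniformly on $[0,\|R\|]$. For continuous $\chi$, the operators $\chi(\Gamma_j)Q_N$ converge strongly to $\chi(\Gamma)$, and hence uniformly on the compact sets $\{\psi(\mathbf b_{jk'}(t)):t\in\mathbb R\}$. By dominated convergence, $y_{jk}(t)$ converges in $L_2$, uniformly in $t$, to a limit $y^\infty_{jk}(t)$. For every unit vector $a$, (10) gives

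$$
\kappa_0\langle\varphi(a),y^\infty_{jk}(t)\rangle
=a^T\sum_{k'}\int_0^\infty\chi_{\tau,kk'}(R)\,\mathbf b_{jk'}(t-\tau)\,d\tau
=\nu_ja^T\Omega_j^{-1}\mathbf a_{jk}(t).
$$

Since $|\varphi(a)|=1$ and $\nu_j\Omega_j^{-1}\succeq I$, we get $\mathbb E|y^\infty_{jk}(t)|\ge|\mathbf a_{jk}|/\kappa_0$. The second bound in (9) follows for large $N$. ∎

**Lemma 6.** Let $Y,U$ be real functions on a finite set, and let $\eta,\eta'$ be independent uniform points of that set. Suppose that $\beta\ge0$, $\mathbb EU=0$ and

$$
2\max|U|\le\beta\,\mathbb E|Y(\eta)-Y(\eta')|.
$$

Then there is a symmetric function $\delta$ with $|\delta|\le\beta$ and

$$
\mathbb E_{\eta'}\bigl[\delta(\eta,\eta')(Y(\eta)-Y(\eta'))\bigr]=U(\eta)\qquad\text{for every }\eta.
$$

*Proof.* We seek a flow with divergence $U$ and capacities $\beta|Y(\eta)-Y(\eta')|$. By the max-flow min-cut theorem, it exists if every nonempty proper subset $S$ satisfies

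$$
|\mathbb E[U1_S]|\le\beta\,\mathbb E\bigl[1_S(\eta)1_{S^c}(\eta')|Y(\eta)-Y(\eta')|\bigr].\tag{11}
$$

Both sides are unchanged on passing to $S^c$, so assume that $S$ has probability $\sigma\le1/2$. Let $d_{11},d_{12},d_{22}$ be the conditional means of $|Y(\eta)-Y(\eta')|$ on $S\times S$, $S\times S^c$ and $S^c\times S^c$. If $F_1,F_2$ are the distribution functions of $Y$ on $S$ and $S^c$, then

$$
2d_{12}-d_{11}-d_{22}=2\int(F_1-F_2)^2\ge0.
$$

Consequently,

$$
\mathbb E|Y(\eta)-Y(\eta')|=\sigma^2d_{11}+2\sigma(1-\sigma)d_{12}+(1-\sigma)^2d_{22}\le2(1-\sigma)d_{12}.
$$

The right side of (11) equals $\beta\sigma(1-\sigma)d_{12}$, which is therefore at least $\sigma\max|U|$. This proves (11). ∎

**Theorem 3.** Assume A2.

(i) Let $\Lambda=\{\mu\}$ and $r'>2\kappa_0r_c$. For all large $N$, the complete graph with weights $\mu/N$ diverges at radius $r'$. Hence $r_c\le r^*\le3.57\,r_c$.

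(ii) Let $\Lambda=[\mu,\nu]$ and $J=\min\{p,\,1+\log_2(\nu/\mu)\}$. For every $r'>4\kappa_0\sqrt{2J}\,r_c$, some finite weighted graph satisfying A1 diverges at radius $r'$. Hence $r_c\le r^*\le11\sqrt J\,r_c$.

*Proof.* (i) Choose $r>r_c$ and $\kappa>\kappa_0$ with $2\kappa r\le r'$, and apply Lemmas 2 and 5. There is a single group, and the spectral claim forces $L_0=\mu(I-\mathbb E)$. Since $y_{0k}$ has mean zero, Jensen's inequality, (9) and (5) give

$$
r'\,\mathbb E|y_{0k}(\eta)-y_{0k}(\eta')|\ge2r|\mathbf a_k|\ge2\max|\xi_{0k}|.
$$

For each $k$ and $t$, Lemma 6 provides gains bounded by $r'$ that generate the input in (8). Choose them measurable and periodic, as before. Then $e^{\alpha t}\tilde x_0$ is a nonzero disagreement solution of (2).

(ii) Choose $r>r_c$ and $\kappa>\kappa_0$ with $4\kappa\sqrt{2J}\,r\le r'$. Lemma 2 gives at most $J$ nonempty groups. Apply Lemma 5 to each, with a common $N$.

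*The graph.* Give each nonempty group $j$ exactly $2^j$ *slots*. A node is an assignment $\eta=(\eta_{j,i})$ of an element of $\{1,\dots,N\}$ to every slot. For a selection $\mathbf i=(i_j)$ of one slot per group, let $\mathbb E_{\mathbf i}$ average over the selected slots. Let $\Gamma_{\mathbf i}$ apply $\Gamma_j$ in slot $(j,i_j)$ for every $j$. Define the weighted Laplacian

$$
L=\nu\operatorname*{avg}_{\mathbf i}\bigl(I-\tfrac12\mathbb E_{\mathbf i}-\tfrac12\Gamma_{\mathbf i}\bigr).\tag{12}
$$

Both subtracted operators are positive semidefinite, so $L\preceq\nu I$.

Choose an orthonormal eigenbasis of each $\Gamma_j$ that contains the constant function. Tensor products of these bases diagonalize every term of (12). Consider a basis vector whose factor in slot $(j,i)$ is nonconstant, with eigenvalue $\rho$. A fraction $2^{-j}$ of the selections contain that slot. For them the bracket in (12) has eigenvalue at least $1-\rho/2$, and for the others it is nonnegative. The eigenvalue of $L$ is therefore at least $\nu_j(1-\rho/2)\ge\mu$, so A1 holds. If all other factors are constant, the eigenvalue equals $\nu_j(1-\rho/2)$. Thus $L$ acts as $L_j$ on functions of a single slot of group $j$.

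*The trajectory.* Put $\tilde x(\eta)=\sum_j\sum_i\tilde x_j(\eta_{j,i})$. For a tuple $\zeta=(\zeta_j)$ with one entry per group, put

$$
U(\zeta)=\sum_j\xi_j(\zeta_j),\qquad Y(\zeta)=\sum_jy_j(\zeta_j).
$$

Write $\eta_{\mathbf i}$ for the tuple of selected entries of $\eta$. By (8),

$$
\dot{\tilde x}+\alpha\tilde x=(I\otimes A+L\otimes F)\tilde x+(I\otimes H)u,\qquad
u(\eta)=\nu\operatorname*{avg}_{\mathbf i}U(\eta_{\mathbf i}).\tag{13}
$$

*The gains.* The part $\frac\nu2\operatorname{avg}_{\mathbf i}(I-\mathbb E_{\mathbf i})$ of $L$ is the Laplacian of a union of cliques. Within a clique only the selected slots vary, and the relative output is $Y(\eta_{\mathbf i})-Y(\eta'_{\mathbf i})$. Put gains $\delta_k(t;\eta_{\mathbf i},\eta'_{\mathbf i})$ on these edges and zero on the remaining edges. These gains generate the input $u$ in (13) provided that

$$
\mathbb E_{\zeta'}\bigl[\delta_k(t;\zeta,\zeta')(Y_k(\zeta)-Y_k(\zeta'))\bigr]=2U_k(\zeta).\tag{14}
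$$

By (9), (5) and the Cauchy–Schwarz inequality, $\max|U_k|\le\sqrt J\,r|\mathbf a_k|$. The variables $Z_j=y_{jk}(\zeta_j)-y_{jk}(\zeta'_j)$ are independent and symmetric, with $\mathbb E|Z_j|\ge|\mathbf a_{jk}|/\kappa$. Khintchine's inequality with its optimal constant [16], followed by Jensen's inequality, gives

$$
\mathbb E\Bigl|\sum_jZ_j\Bigr|
\ge\frac1{\sqrt2}\,\mathbb E\Bigl(\sum_jZ_j^2\Bigr)^{1/2}
\ge\frac1{\sqrt2}\Bigl(\sum_j(\mathbb E|Z_j|)^2\Bigr)^{1/2}
\ge\frac{|\mathbf a_k|}{\sqrt2\,\kappa}.
$$

Lemma 6, applied to $Y_k$ and $2U_k$, now solves (14) with measurable periodic gains bounded by $4\kappa\sqrt{2J}\,r\le r'$. Hence $e^{\alpha t}\tilde x$ solves (2). It has mean zero, and it is nonzero because some $\mathbf a_k\ne0$. ∎

**Remark 2.** For complete graphs there is only one nonzero eigenvalue, so the dependence of $P_\lambda$ on $\lambda$ plays no role. Theorem 3(i) then applies to the modal inequality of [1] as it stands. None of our proofs estimates the size of the diverging graph.

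## IV. Examples

### A. Triple Integrators and Optimality of $\pi/2$

Take $\dddot q_i=u_i$ with state $x_i=(q_i+\dot q_i,\ \dot q_i,\ \ddot q_i)^T$, and let

$$
C=\Sigma_c=I_3,\qquad K=-[1\ \ 0\ \ 1],\qquad\Sigma_r=\mathrm{diag}(1,0,0).
$$

The characteristic polynomial of $A_\lambda$ is $s^3+\lambda(s^2+s+1)$, which is Hurwitz exactly when $\lambda>1$.

**Theorem 4.** For these agents and $\Lambda=[\mu,\infty)$, we have $r^*/r_c\to\pi/2$ as $\mu\downarrow1$. For any intervals $\Lambda$ with minimum $\mu$, the lower limit of $r^*/r_c$ is at least $\pi/2$.

*Proof.* Only the first component is uncertain, so we keep only that component of $z$ and $v$. The relevant entry of $G_\lambda$ is

$$
g_\lambda(s)=-\frac{1+s}{s^3/\lambda+s^2+s+1}.
$$

Direct calculation gives

$$
-\frac1{g_\lambda(\mathrm i\omega)}=\frac{1-\omega^4/\lambda+\mathrm i(1-1/\lambda)\omega^3}{1+\omega^2},\qquad
|g_\lambda(\mathrm i\omega)|\le\frac1{\bigl||\omega|-1\bigr|}.\tag{15}
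$$

Put $\theta=1-1/\mu$. Diagonal scaling leaves $g_\lambda$ unchanged. Evaluating at $\lambda=\mu$ and $\omega=\mu^{1/4}$ therefore gives $r_c\le(\frac12+o(1))\theta$.

Fix $0<\varepsilon<1$ and set

$$
r=\frac{\theta(1-\varepsilon)^3}{2(2/\pi+3\varepsilon)}.
$$

We show that $r^*\ge r$ once $\mu$ is so close to $1$ that $r\le\varepsilon^2/4$. Take any graph satisfying A1, with $M=W^TW$, and any $z,v\in L_2(\mathbb R)$ with $|v_e|\le r|z_e|$ on every edge. Let $y$ be the part of $G_Mv$ at frequencies $\bigl||\omega|-1\bigr|\le\varepsilon$, and let $\tilde y$ be its Hilbert transform. Diagonalizing $M$ and using (15) and Parseval's identity, we obtain

$$
\langle v,\tilde y\rangle\ge\tfrac12\theta(1-\varepsilon)^3\|y\|^2.\tag{16}
$$

On each edge, $\zeta=y_e+\mathrm i\tilde y_e$ has spectrum in $[1-\varepsilon,1+\varepsilon]$. Hence, for $\tau\ge0$, we have $\|\zeta(\cdot+\tau)-e^{\mathrm i\tau}\zeta\|\le\varepsilon\tau\|\zeta\|$. Shift invariance of the integral then gives

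$$
\int|\operatorname{Im}\zeta^2|\le\int|\operatorname{Im}(e^{2\mathrm i\tau}\zeta^2)|+2\varepsilon\tau\|\zeta\|^2.
$$

Average over $\tau\in[0,\pi/2]$. Since $\operatorname{Im}\zeta^2=2y_e\tilde y_e$ and $\|\zeta\|^2=2\|y_e\|^2$, this yields

$$
\int|y_e\tilde y_e|\le(2/\pi+2\varepsilon)\|y_e\|^2.
$$

Consequently,

$$
\langle v,\tilde y\rangle\le r(2/\pi+2\varepsilon)\|y\|^2+r\|z-y\|\,\|y\|.
$$

Comparison with (16) gives $\varepsilon\|y\|\le\|z-y\|$. By the second bound in (15),

$$
\|z\|\le\frac2\varepsilon\|z-y\|\le\frac2\varepsilon\|z-G_Mv\|+\frac{2r}{\varepsilon^2}\|z\|.
$$

Thus $\|z\|\le(4/\varepsilon)\|z-G_Mv\|$, and Lemma 1 gives $r^*\ge r$. Letting $\mu\downarrow1$ and then $\varepsilon\downarrow0$ proves the lower limit. For $\Lambda=[\mu,\infty)$, Theorem 1 supplies the matching upper bound. ∎

### B. Double Integrators and Time-Invariant Nonlinearities

The converses fail if only time-invariant nonlinearities are allowed. For $c>0$, consider

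$$
\ddot q_i=-\sum_jw_{ij}\bigl[c(\dot q_i-\dot q_j)+\phi_{ij}(q_i-q_j)\bigr],\qquad\phi_{ji}(z)=-\phi_{ij}(-z),
$$

where the $\phi_{ij}$ are locally Lipschitz and lie in the sector $[1-r,1+r]$. For $r<1$, the energy

$$
\frac12\sum_i\dot q_i^2+\sum_{i<j}w_{ij}\int_0^{q_i-q_j}\phi_{ij}
$$

is positive definite and proper on the disagreement subspace. Its derivative is $-c\,\dot q^TL\dot q$, so LaSalle's principle gives consensus on every connected graph.

The uncertain channel has transfer function $-\lambda/(s^2+c\lambda s+\lambda)$. Evaluating it at $s=\mathrm i\sqrt\lambda$ gives $r_c\le c\sqrt\lambda$ for every $\lambda\in\Lambda$. As $c\to0$, the certified radius tends to zero while the time-invariant margin stays at least one. By Theorems 1 and 3, the time-varying margin does tend to zero.

## V. Conclusion

For time-varying sector uncertainty, failure of the scaled circle criterion implies that a finite network in the spectral class diverges once the sectors are enlarged by a dimension-free factor. The optimal factor is $\pi/2$ when only the algebraic connectivity is bounded below. It is less than $3.57$ for large complete graphs, and at most $11\sqrt{1+\log_2(\nu/\mu)}$ for weighted graphs with nonzero spectrum in $[\mu,\nu]$. We have not determined whether this last factor can be replaced by an absolute constant.
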